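# The sharp step size of a periodic forward-backward method for accretive operators in $L^q$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $1<q<2$ and $p=q/(q-1)$. We study the viscosity forward-backward method with summable errors in real $L^q$ spaces, for a periodic sequence of $\alpha$-inverse strongly accretive operators with a common solution. We find its exact step size threshold $\rho_q\alpha^{p-1}$, where $\rho_q$ is given by a scalar extremal problem. The method converges strongly if the steps stay in a compact subinterval of $(0,\rho_q\alpha^{p-1})$. For every constant step above the threshold, two operators on the plane make it diverge. The classical constant, derived from $q$-uniform smoothness, equals $\rho_q$ for $q$ near $2$. As $q\to1$ it tends to $0$ exponentially in $p$, whereas $\rho_q\to2$. For a single operator we locate the best constant in $[\rho_q,2]$, but do not determine it exactly.

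2020 *Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46E30.

*Key words and phrases.* Accretive operators, forward-backward splitting, nonexpansive mappings, sharp constants, Lebesgue spaces.

## 1. INTRODUCTION

Forward-backward methods approach a zero of $A+B$ by alternating the explicit step $I-rA$ with the resolvent $J_r^B=(I+rB)^{-1}$. If $B$ is $m$-accretive, its resolvent is nonexpansive for every $r>0$, so the restriction on the step comes from $A$.

Let $E$ be a $q$-uniformly smooth Banach space with generalized duality mapping $\mathfrak J=\mathfrak J_q$, and let $p=q/(q-1)$. An operator $A:C\to E$ is $\alpha$-inverse strongly accretive if
$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{1.1}$$
In a Hilbert space, with $q=2$, this makes $I-rA$ nonexpansive for $r\le2\alpha$, and $A=I/\alpha$ shows that the bound is optimal. In Banach spaces one uses the inequality of Xu [15],
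$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak Jx\rangle+K_q\|y\|^q,\tag{1.2}$$
where we take the least possible $K_q$. It shows that $I-rA$ is nonexpansive when
$$0\le r\le\sigma_q\alpha^{p-1},\qquad \sigma_q:=(q/K_q)^{p-1}.\tag{1.3}$$

This range was used by Osilike and Udomene [10] for the Mann iteration, by Aoyama, Iiduka and Takahashi [2] for variational inequalities when $q=2$, and by López, Martín-Márquez, Wang and Xu [8] for forward-backward splitting; see also [13]. Qin, Ansari and Yao [11, Theorem 3.1] proved strong convergence of
$$y_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=J^B_{r_n}(y_n-r_nA_ny_n+e_n)\tag{1.4}$$
for $A_n\equiv A$, with parameters of bounded variation and steps in a compact subinterval of $(0,\sigma_q\alpha^{p-1})$. We know of no published result that decides how far (1.3) can be enlarged in $L^q$.

In this paper, we answer this question for (1.4) with a periodic sequence $\{A_n\}$, which is the usual way of treating a finite family [3]. For $1<q<2$ we obtain a constant $\rho_q$, defined by (2.4) below, with the following properties.

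* In every $L^q$ space, $\sigma_q$ can be replaced by $\rho_q$, with no additional assumption on $C$ or $B$.
* No larger constant is possible, even if $\{A_n\}$ takes only two values and the space has dimension two.
* We have $\sigma_q\le30\sqrt p\,2^{-p}$, while $\max\{3/2,\,2-8\sqrt p\,2^{-p}\}\le\rho_q<2$. Nevertheless, $\rho_q=\sigma_q$ for all $q$ sufficiently close to $2$.

For one operator, the best constant lies in $[\rho_q,2]$, and its exact value remains open. In $L^{5/4}$, for example, the bound of [11] is below $0.47\alpha^4$. We raise it to at least $1.95\alpha^4$, and it cannot exceed $2\alpha^4$.

Using (1.1) for the pair $x,y$ alone cannot improve (1.3); see Remark 3.1. We apply it along a zigzag path joining the two points. This is the relaxation device of the calculus of variations, and the reduction to a scalar inequality is in the spirit of Burkholder [7]. Our convergence proof dispenses with bounded variation by using uniform convexity, as in [8, 9].

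Section 2 defines $\rho_q$ and contains the lemmas. Section 3 contains the convergence theorem, the examples and the estimates of $\rho_q$.

## 2. Preliminaries

All spaces are real. Unless stated otherwise, $1<q<2$ and $E=L^q(\Omega)$ for an arbitrary measure space $\Omega$. Put $j(t)=|t|^{q-1}\operatorname{sgn}t$. Then $\mathfrak Jx=j\circ x$, and integration of scalar inequalities gives
$$\|\mathfrak Jx-\mathfrak Jy\|\le2\|x-y\|^{q-1},\qquad K_q=\sup_{\tau\ne0}\frac{|1-\tau|^q-1+q\tau}{|\tau|^q}.\tag{2.1}$$

An operator $B$ is accretive if $\langle u-v,\mathfrak J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is $m$-accretive if, in addition, $I+rB$ is onto for all $r>0$. If $A$ satisfies (1.1), then $\alpha^{p-1}A$ is $1$-inverse strongly accretive, and hence $1$-Lipschitz. Rescaling $A$, $B$ and the steps, we take $\alpha=1$ in all proofs.

With $c_q=(q-1)q^{-p}$, we have
$$\max_{w\in\mathbb R}(\xi w-|w|^q)=c_q|\xi|^p,\quad\text{attained when }\xi=qj(w).\tag{2.2}$$
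Define
$$\Phi(z,w)=wj(z)-|w|^q,\qquad m(k)=-\min_{s\in\mathbb R}\Phi(s,1+ks),\quad0<k<1.$$
Note that $\Phi(0,1)=-1$, and that $\Phi(z,w)\ge0$ when $w$ lies between $0$ and $z$. Hence the minimum exists, $m(k)\ge1$, and all minimizers lie in $[-1/k,1/(1-k)]$. By homogeneity,
$$\Phi(z,w)\ge-m(k)|w-kz|^q,\qquad m(k)=\sup_{t\ne k}\frac{|t|^q-t}{|t-k|^q}.\tag{2.3}$$

Let $\rho_q$ be the largest $r\ge0$ such that
$$|1-rk|^p+r\,\big(qm(k)\big)^{1-p}\le1\tag{2.4}$$
for all $k\in(0,1)$. By convexity in $r$, (2.4) holds for all $r\in[0,\rho_q]$. Letting $k\to1$ shows that $\rho_q\le2$.

Since $z-rw=(1-rk)z-r(w-kz)$, Hölder's inequality and its equality case show that, for fixed $k$ and $r>0$, (2.4) is equivalent to
$$|z-rw|^q\le|z|^q+qr\,m(k)|w-kz|^q,\quad\forall z,w\in\mathbb R.\tag{2.5}$$

We shall use four known results.

**Lemma 2.1.** ([12]; see also [11, (3.5)]) *Let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q$ of $C$ onto the fixed point set of $T$. If $u\in C$, $\{y_n\}\subset C$ is bounded and $y_n-Ty_n\to0$, then $\limsup_n\langle u-Qu,\mathfrak J(y_n-Qu)\rangle\le0$.*

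**Lemma 2.2.** [8, 11] *Let $B$ be $m$-accretive, $A:C\to E$ and $T_r=J_r^B(I-rA)$. The fixed point set of $T_r$ is $(A+B)^{-1}(0)$, and $\|y-T_ay\|\le2\|y-T_ry\|$ for $y\in C$ and $0<a\le r$.*

**Lemma 2.3.** ([11, Lemma 2.2], applied to $(s_n-\varepsilon)_+$) *Suppose that $s_{n+1}\le(1-t_n)s_n+t_n\varepsilon+c_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, $c_n\ge0$ and $\sum c_n<\infty$. Then $\limsup_n s_n\le\varepsilon$.*

**Lemma 2.4.** (a) [5, Chapter 7] *A closed linear subspace of $E$ which is a nonexpansive retract of $E$ is the range of a contractive linear projection.*

(b) [1, 14] *The range of a contractive linear projection on $E$ is linearly isometric to an $L^q$ space.*

The next lemma uses familiar arguments on retracts; compare [4, 6].

**Lemma 2.5.** *If $B$ is $m$-accretive, then $V=\overline{\operatorname{span}}\,(D(B)-D(B))$ is the range of a contractive linear projection on $E$.*

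*Proof.* Translate so that $0\in D(B)$. Let $\mathcal N$ be the set of nonexpansive mappings $E\to V$ which fix $D(B)$ pointwise. It is compact for pointwise weak convergence, and it contains a cluster point of $J_r^B$ as $r\to0$. By compactness and Zorn's lemma, some $Q\in\mathcal N$ has a maximal fixed point set $F$. This set is closed, and it is convex because $E$ is strictly convex.

For $u\in F$, the mapping $x\mapsto2Q((x+u)/2)-u$ has fixed point set $2F-u\supset F$ and belongs to $\mathcal N$. Therefore $2F-u=F$ for all $u\in F$. Thus $F$ is affine, and $F=V$. Now apply Lemma 2.4(a). □

**Lemma 2.6.** *Let $C\subset E$ be convex and $A:C\to E$ be $1$-inverse strongly accretive. Let $x,y\in C$, and let $Z$ be a random vector with finitely many values in $\overline{\operatorname{span}}\,(C-C)$ and with mean $x-y$. Then*
$$\langle Ax-Ay,\eta\rangle+c_q\,\mathbb E\|\mathfrak JZ-\eta\|^p\ge0,\quad\forall\eta\in E^*.$$

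*Proof.* Suppose that $u,u+tz\in C$ with $t>0$, and put $w=(A(u+tz)-Au)/t$. By (1.1) and (2.2),
$$\langle w,\eta\rangle\ge\|w\|^q-\|w\|\,\|\mathfrak Jz-\eta\|\ge-c_q\|\mathfrak Jz-\eta\|^p.\tag{2.6}$$

Let $Z$ take the values $z_1,\dots,z_l$ with probabilities $\lambda_i>0$. Approximating the $z_i$ and correcting the mean by a common small vector, we may assume that $z_i\in\operatorname{span}(C-C)$. Then there is a polytope $\Delta\subset C$ containing $x$ and $y$ such that all $z_i\in\operatorname{span}(\Delta-\Delta)$. We may also assume that $x$ and $y$ lie in its relative interior. Indeed, we can contract them towards a relatively interior point by a factor $\theta<1$, replace $Z$ by $\theta Z$, and let $\theta\to1$ at the end.

Start at $y$ and repeat the steps $\lambda_1z_1/N,\dots,\lambda_lz_l/N$ a total of $N$ times. The path ends at $x$, and it stays in $\Delta$ when $N$ is large. Apply (2.6) to each step, multiply by $t=\lambda_i/N$, and sum. □

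**Lemma 2.7.** *Let $z,w\in\mathbb R$.*

(a) *If $zw\le z^2$ and $0<r\le2$, then $|z-rw|^q-|z|^q+qr\Phi(z,w)\le0$.*

(b) *If $0<r\le\rho_q$, then there are $\eta\in\mathbb R$ and a random variable $Z$, with mean $z$ and at most two values, such that*
$$|z-rw|^q-|z|^q+qr\big(w\eta+c_q\,\mathbb E|j(Z)-\eta|^p\big)\le0.\tag{2.7}$$

*Proof.* (a) The quotient $(|z-rw|^q-|z|^q)/r$ is nondecreasing in $r$, so we may take $r=2$. By homogeneity and continuity, it suffices to show that
$$F(t):=2q(|t|^q-t)+1-|1-2t|^q\ge0,\quad t\le1.$$
Integrating the subadditivity inequality for $s^{q-1}$ gives
$$|1-\tau|^q-1+q\tau\le|\tau|^q,\quad\tau\le1.\tag{2.8}$$
Since $2^q\le2q$, this settles $t\le1/2$. On $(1/2,1)$ we have
$$F''(t)=2q(q-1)\big(qt^{q-2}-2(2t-1)^{q-2}\big)<0.$$
Together with $F(1/2)\ge0=F(1)$, this proves (a).

(b) If $zw\le z^2$, take $Z=z$ and $\eta=j(z)-qj(w)$. By (2.2), the bracket in (2.7) equals $\Phi(z,w)$, and (a) applies. Otherwise, after a change of sign, $0<z<w$.

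Both $\Phi(s,1)$ and $\Phi(s,1+s)$ are unbounded below in $s$. Hence $m(k)\to\infty$ at both ends of $(0,1)$. The minimizers of $\Phi(s,1+ks)$ lie in $[-1/k,1/(1-k)]$, so they tend to $-\infty$ as $k\to0$ and to $+\infty$ as $k\to1$.

Consider the set of $k$ for which all minimizers are smaller than $z/(w-kz)$, and the set for which all are larger. These sets are disjoint and nonempty. They are open, because the minimizers are locally bounded and limits of minimizers are minimizers. Therefore some $k\in(0,1)$ belongs to neither.

Put $\xi=w-kz>0$. There is a random variable $S$, with mean $z/\xi$, supported on at most two minimizers. Set $Z=\xi S$ and $W=\xi(1+kS)$. Then
$$\mathbb EZ=z,\qquad\mathbb EW=w,\qquad\Phi(Z,W)=-m(k)\xi^q.$$
By (2.3), the function $v\mapsto\Phi(Z,v)+m(k)|v-kZ|^q$ has a minimum at $v=W$. Differentiating, we obtain
$$j(Z)-qj(W)=-qm(k)\xi^{q-1}=:\eta,$$
which is the same number for both values of $S$. By (2.2),
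$$W\eta+c_q|j(Z)-\eta|^p=\Phi(Z,W).$$
Taking expectations shows that the bracket in (2.7) equals $-m(k)\xi^q$. Thus (2.7) follows from (2.5). □

**Lemma 2.8.** *For $0<r<\rho_q$ there is $M=M(q,r)$ with the following property. Let $C$ and $A$ be as in Lemma 2.6, and let $P$ be a contractive linear projection on $E$ with range $V\subset\overline{\operatorname{span}}\,(C-C)$. If $x,y\in C$, $z=x-y$ and $w=Ax-Ay$, then*
$$\|P(z-rw)\|^q\le\|Pz\|^q+M\|z-Pz\|^q.$$

*Proof.* First suppose that $V$ is isometric to $\ell_q^N$, and let $\mathfrak J_V$ be its duality mapping. Smoothness gives
$$\mathfrak Jv=(\mathfrak J_Vv)\circ P,\quad v\in V.\tag{2.9}$$
Put $\theta=r/\rho_q$. Apply Lemma 2.7(b), with step $\rho_q$, to each coordinate of $(Pz,\theta Pw)$, and sum. We obtain $\eta_0\in V^*$ and a finitely valued random vector $Z_0\in V$, with mean $Pz$, such that
$$\|P(z-rw)\|^q-\|Pz\|^q\le-q\rho_q\big(\theta\langle Pw,\eta_0\rangle+c_q\mathbb E\|\mathfrak J_VZ_0-\eta_0\|^p\big).\tag{2.10}$$

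Let $Z=Z_0+z-Pz$ and $\eta=\eta_0\circ P$. By (2.1) and (2.9),
$$\|\mathfrak JZ-\eta\|\le\|\mathfrak J_VZ_0-\eta_0\|+2\|z-Pz\|^{q-1}.$$
Since $\theta<1$, there is $M_0=M_0(q,\theta)$ such that
$$\theta\|\mathfrak JZ-\eta\|^p\le\|\mathfrak J_VZ_0-\eta_0\|^p+M_0\|z-Pz\|^q.$$
By Lemma 2.6, the bracket in (2.10) is at least $-c_qM_0\|z-Pz\|^q$. This proves the estimate with $M=q\rho_qc_qM_0$.

In general, $V$ is an $L^q$ space by Lemma 2.4(b). Averaging over finitely many disjoint sets gives contractive projections $R_l$ of $V$ onto isometric copies of $\ell_q^{N_l}$, with $R_lPz\to Pz$ and $R_lPw\to Pw$. Apply the first case to $R_lP$ and pass to the limit. □

The last lemma converts one expanding step into divergence. Its mechanism is the familiar Zeno effect: successive projections onto nearby lines turn a vector with almost no loss of norm.

**Lemma 2.9.** *Let $X$ be a two-dimensional $q$-uniformly smooth space, $1<q\le2$. Let $L$ be linear and $1$-inverse strongly accretive, $r>0$, $T=I-rL$, and $\|Tz\|>\|z\|=1$. Suppose that $z$ and $Tz/\|Tz\|$ are interior points of an arc $\Gamma$ of the unit sphere such that $\langle u,\mathfrak Jv\rangle\ge1/2$ for all $u,v\in\Gamma$. Then there are a positively homogeneous $1$-inverse strongly accretive operator $A':X\to X$, an integer $N$ and $\lambda>1$ such that $U=(I-rA')^NT$ satisfies $\|U^lz\|\ge\lambda^l$ for all $l$.*

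*Proof.* Fix polar coordinates, and let $u_\theta$ be the unit vector of $X$ with angle $\theta$. Since $L$ is accretive, $Tz/\|Tz\|\ne z$. Choose the orientation and a subarc $[\theta_0,\theta_1]$ of $\Gamma$ so that $z=u_{\theta_1}$ and the angle of $Tz$ lies in $(\theta_0,\theta_1)$. Necessarily $\theta_1-\theta_0<\pi$.

There are $\lambda>1$ and a closed arc $\Gamma_0$, with $z$ in its interior, such that for every $u\in\Gamma_0$ we have $\|Tu\|\ge\lambda^3$ and the angle of $Tu$ lies in $[\theta_0,\theta_1]$.

Let $Q_\tau x=\langle x,\mathfrak Ju_\tau\rangle u_\tau$ on the half-plane of angles $[\tau-\pi,\tau]$, and let $Q_\tau x=x$ on the other half-plane. The two pieces are contractive and agree on their common boundary, so $Q_\tau$ is nonexpansive. For $\Lambda>0$, put
$$G=\int_{\theta_0}^{\theta_1}\omega(\tau)(I-Q_\tau)\,d\tau,\qquad\omega(\tau)=\Lambda e^{-\Lambda(\tau-\theta_0)}.$$
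Then $G$ is accretive, $2$-Lipschitz and positively homogeneous, and $Gz=0$.

Consider a nonzero solution of $\dot x=-Gx$ with angle $\theta\in[\theta_0,\theta_1)$. Only the parameters $\tau>\theta$ contribute. The angular speed produced by $Q_\tau-I$ is comparable to $\langle u_\theta,\mathfrak Ju_\tau\rangle\sin(\tau-\theta)$. By (1.2),
$$\langle u_\theta-Q_\tau u_\theta,\mathfrak Ju_\theta\rangle=1-\langle u_\theta,\mathfrak Ju_\tau\rangle\langle u_\tau,\mathfrak Ju_\theta\rangle\le\frac{2K_q}{q}\|u_\theta-u_\tau\|^q.$$
Hence, with positive constants independent of $\Lambda$,
$$\dot\theta\ge c\int_\theta^{\theta_1}\omega(\tau)(\tau-\theta)\,d\tau,\qquad-\frac d{dt}\log\|x\|\le c'\int_\theta^{\theta_1}\omega(\tau)(\tau-\theta)^q\,d\tau.$$

The ratio of the second integral to the first is a weighted mean of the increasing function $(\tau-\theta)^{q-1}$. It can only increase if $\theta_1$ is replaced by $\infty$, so it is at most $2\Lambda^{1-q}$. For large $\Lambda$, the norm therefore decreases by a factor of at most $\lambda$ along the whole solution. Moreover, $\theta$ increases to $\theta_1$, uniformly in its initial value. Choose $t$ so that the flow at time $t$ carries all directions in $[\theta_0,\theta_1]$ into the interior of $\Gamma_0$.

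Put $h=t/(rN)$ and $A'=hG+(3h)^qI$. For large $N$, the operator $A'$ is $3h$-Lipschitz and
$$\langle A'x-A'y,\mathfrak J(x-y)\rangle\ge(3h)^q\|x-y\|^q\ge\|A'x-A'y\|^q.$$
Since $Nh^q\to0$, the Euler approximations $(I-rA')^N$ converge to the flow at time $t$, uniformly on bounded sets. For large $N$, the mapping $U$ thus sends the cone over $\Gamma_0$ into itself and multiplies norms there by at least $\lambda$. □

## 3. Main results

We begin with convergence in the enlarged range.

**Theorem 3.1.** *Let $E=L^q(\Omega)$, $1<q<2$, and let $C\subset E$ be closed and convex. Let $B$ be $m$-accretive with $D(B)\subset C$, and let $f:C\to C$ be a $\kappa$-contraction. Let $\{A_n\}$ be a periodic sequence of $\alpha$-inverse strongly accretive operators from $C$ to $E$ such that $S=\bigcap_n(A_n+B)^{-1}(0)\ne\emptyset$. Assume that*

(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

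(b) *$0<a\le r_n\le b<\rho_q\alpha^{p-1}$;*

(c) *$\sum\|e_n\|<\infty$.*

*Then, for every $x_0\in C$, the sequence (1.4) converges strongly to the point $\bar x=Q_Sf(\bar x)$, where $Q_S$ is the sunny nonexpansive retraction of $C$ onto $S$.*

*Proof.* Let $\mu$ be the period, $\gamma=1-\kappa$ and $a_0=\min\{a,\sigma_q\}$. By (1.3), the mappings $H_i=J^B_{a_0}(I-a_0A_i)$ are nonexpansive on $C$. By strict convexity, their average $H$ over one period has fixed point set $S$. Lemma 2.1 provides $Q_S$, and the contraction principle provides $\bar x$.

First, we estimate one step. Take $P$ from Lemma 2.5, choose $b'\in(b,\rho_q)$, and let $M=M(q,b')$. Put
$$z_n=y_n-\bar x,\qquad w_n=A_ny_n-A_n\bar x,\qquad v_n=J^B_{r_n}(y_n-r_nA_ny_n)-\bar x,$$
$$u_n=P(z_n-r_nw_n),\qquad u_n'=P(z_n-b'w_n),\qquad R_n^q=\|z_n\|^q+M\|z_n-Pz_n\|^q.$$
By Lemma 2.8, both $Pz_n$ and $u_n'$ have norm at most $R_n$. The vector $u_n$ is a convex combination of them, with weights bounded away from $0$ and $1$.

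Since $v_n\in D(B)-D(B)$, accretivity and (2.9) give
$$\|v_n\|^q\le\langle z_n-r_nw_n,\mathfrak Jv_n\rangle=\langle u_n,\mathfrak Jv_n\rangle.$$
Consequently,
$$\|v_n\|\le\Big\|\frac{u_n+v_n}2\Big\|\le\|u_n\|\le R_n.\tag{3.1}$$
For $n\ge1$ we have $x_n\in D(B)$, so
$$\|z_n-Pz_n\|\le2\alpha_n\|f(x_n)-\bar x\|.\tag{3.2}$$

Next, we prove boundedness. Let $N_n=\max\{\|x_n-\bar x\|,\,2\|f(\bar x)-\bar x\|/\gamma\}$. Then $\|f(x_n)-\bar x\|\le(1-\gamma/2)N_n$. For large $n$, (3.2) yields
$$R_n^q\le(1-\gamma\alpha_n/2+4M\alpha_n^q)N_n^q\le N_n^q.$$
Hence $N_{n+1}\le N_n+\|e_n\|$ for large $n$, and $\{x_n\}$ is bounded.

Put
$$s_n=\|x_n-\bar x\|^q,\qquad d_n=R_n^q-\|v_n\|^q\ge0,\qquad\beta_n=\langle f(\bar x)-\bar x,\mathfrak Jz_n\rangle.$$
The vector $z_n-\alpha_n(f(\bar x)-\bar x)$ has norm at most $(1-\gamma\alpha_n)\|x_n-\bar x\|$. Convexity of $\|\cdot\|^q$ therefore gives $\|z_n\|^q\le(1-\gamma\alpha_n)s_n+q\alpha_n\beta_n$. Thus, for some constant $M_1$ and all $n\ge1$,
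$$s_{n+1}\le(1-\gamma\alpha_n)s_n+q\alpha_n\beta_n-d_n+M_1(\alpha_n^q+\|e_n\|).\tag{3.3}$$

Define $D_1=0$ and $D_{n+1}=D_n/2+d_n$. We claim that $\limsup_l\beta_{n_l}\le0$ along every subsequence with $D_{n_l}\to0$.

Fix $1\le i\le\mu$ and let $n=n_l-i$. Then $d_n\to0$, so $R_n-\|v_n\|\to0$. Uniform convexity and (3.1) imply that $u_n-v_n\to0$ and $Pz_n-u_n'\to0$. With (3.2), this gives $v_n-z_n\to0$. It follows that $y_{n+1}-y_n\to0$ and, by Lemma 2.2, that $y_n-H_ny_n\to0$. The indices $n_l-i$ cover a full period, so $y_{n_l}-Hy_{n_l}\to0$. Lemma 2.1 proves the claim.

Finally, fix $\varepsilon>0$. The claim and the boundedness of $\{\beta_n\}$ provide $M_\varepsilon$ such that $\beta_n\le\varepsilon+M_\varepsilon D_n$ for large $n$. Since $\alpha_n\to0$, (3.3) gives, for large $n$,
$$s_{n+1}+D_{n+1}\le(1-\gamma\alpha_n)(s_n+D_n)+3\varepsilon\alpha_n+M_1\|e_n\|.$$
By Lemma 2.3, $\limsup s_n\le3\varepsilon/\gamma$. Hence $x_n\to\bar x$. □

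The next result shows that the constant in (b) cannot be increased.

**Theorem 3.2.** *Let $1<q<2$, and let $E$ be $\ell_q^d$ with $d\ge2$, $\ell_q$, or $L^q(0,1)$. For every $r>\rho_q\alpha^{p-1}$ there are $x_0\in E$ and a periodic sequence $\{A_n\}$ of $\alpha$-inverse strongly accretive operators on $E$, taking two values and satisfying $A_n0=0$, with the following property. If $B=0$, $f=0$, $e_n=0$ and $r_n=r$, then (1.4) is unbounded for every sequence $\alpha_n\in(0,1)$ tending to $0$.*

*Proof.* We first work in $\ell_q^2$. Since $r>\rho_q$, (2.5) fails for some $k$. By continuity and homogeneity, there is $s\in\mathbb R$ with
$$g:=|s-r(1+ks)|^q-|s|^q>qr\,m(k).$$
For small $\delta>0$, define $\varepsilon>0$ and $L$ by
$$m(k)\varepsilon^q=\delta-\delta^q,\qquad L=\begin{pmatrix}\delta&0\\ \varepsilon&k\end{pmatrix}.$$
For $u=(u_1,u_2)$, (2.3) gives
$$\langle Lu,\mathfrak Ju\rangle-\|Lu\|^q=(\delta-\delta^q)|u_1|^q+\Phi(u_2,\varepsilon u_1+ku_2)\ge0.$$
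Thus $L$ is $1$-inverse strongly accretive. At $u=(1,\varepsilon s)$, however,
$$\|u-rLu\|^q-\|u\|^q=(1-r\delta)^q-1+g\varepsilon^q=\Big(\frac g{m(k)}-qr\Big)\delta+o(\delta)>0.\tag{3.4}$$

As $\delta\to0$, both $u$ and $u-rLu$ tend to $(1,0)$. For small $\delta$, Lemma 2.9 therefore applies to $z=u/\|u\|$. Let one period consist of $L$ followed by $N$ copies of $A'$, and take $x_0=z$. By positive homogeneity,
$$\|x_{l(N+1)}\|\ge\lambda^l\prod_{n<l(N+1)}(1-\alpha_n).$$
The right-hand side tends to infinity, because $\alpha_n\to0$.

In $\ell_q^d$ and $\ell_q$, let the two operators act on the first two coordinates and vanish on the others. In $L^q(0,1)$, which is isometric to $L^q(0,1;\ell_q^2)$, let them act pointwise and start from the constant function $z$. Both extensions preserve (1.1). □

**Corollary 3.1.** *Let $1<q<2$, let $C\subset L^q(\Omega)$ be convex and not contained in a closed hyperplane, and let $A$ be $\alpha$-inverse strongly accretive on $C$. Then $I-rA$ is nonexpansive for $0\le r\le\rho_q\alpha^{p-1}$. The constant $\rho_q$ is optimal, already for linear operators on $\ell_q^2$.*

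*Proof.* Apply Lemma 2.8 with $P=I$, and pass to the limit for the endpoint. Optimality follows from (3.4). □

**Remark 3.1.** The assumption on $C$ cannot be omitted from Corollary 3.1 when $\sigma_q<\rho_q$, although Theorem 3.1 does not need it. For $\sigma_q<r\le2$, (2.1) provides $t$ with $|1-rt|^q-1+qr\Phi(1,t)>0$. By Lemma 2.7(a), $t>1$. Choose $\delta-\delta^q=\varepsilon^q(t^q-t)$, and define a linear operator on the line spanned by $(1,\varepsilon)$ by $A(1,\varepsilon)=(\delta,\varepsilon t)$. It is $1$-inverse strongly accretive, and the computation (3.4) shows that $I-rA$ expands distances for small $\delta$.

**Corollary 3.2.** *Let $1<q<2$, and let $\rho_q^*$ be the supremum of the constants which can replace $\sigma_q$ in [11, Theorem 3.1] for all $L^q$ spaces. Then $\rho_q\le\rho_q^*\le2$.*

*Proof.* The lower bound is Theorem 3.1 with period one. For $A=I$, $B=0$, $f=0$, $e_n=0$ and $r_n=r>2$, we have $x_{n+1}=(1-r)(1-\alpha_n)x_n$, which is unbounded if $x_0\ne0$. □

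We now compare $\rho_q$ with $\sigma_q$ and with $2$.

**Theorem 3.3.** *Let $1<q<2$, and let $\sigma_q$ be the constant (1.3) of $L^q$.*

(a) *$\rho_q\ge\max\{3/2,\,2-8\sqrt p\,2^{-p}\}$, whereas $\sigma_q\le30\sqrt p\,2^{-p}$.*

(b) *$\sigma_q\le\rho_q<2$.*

(c) *There is $q_1<2$ such that $\rho_q=\sigma_q$ for $q_1<q<2$.*

*Proof.* (a) Put
$$m_0=\sup_{u>0}\frac{u^q+u}{(1+u)^q}\ge1,\qquad\varepsilon_q=(qm_0)^{1-p}\le q^{1-p}\le\frac12.$$
Taking $t=-u$ in (2.3) and $\tau=1+u$ in (2.1) gives $m(k)\ge m_0$ and $K_q\ge m_0$. We claim that
$$1\le r\le2\ \text{ and }\ (r-1)^p+r\varepsilon_q\le1\quad\Longrightarrow\quad r\le\rho_q.\tag{3.5}$$
If $rk\ge1$, (2.4) is immediate. If $rk<1$, it suffices to check (2.5) when $z(w-kz)\le0$. Then $zw\le z^2$, and (2.5) follows from Lemma 2.7(a) and (2.3). This proves (3.5).

Both $r=3/2$ and $r=2-2\varepsilon_q$ satisfy the hypothesis of (3.5). Taking $u=p-1$ and using $u^q+u\ge2u^{(q+1)/2}$, we obtain
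$$\varepsilon_q\le q\sqrt{p-1}\,2^{1-p}\le4\sqrt p\,2^{-p}.$$
Moreover, $\sigma_q\le q^{2(p-1)}\varepsilon_q\le e^2\varepsilon_q$. This proves (a).

(b) The first inequality follows from (1.3) and (3.4). Fix $\theta\in(q-1,1)$, and choose $\delta>0$ such that $t^q-t\le\theta(t-1)$ on $[1,1+\delta]$. Let $k=1-\varepsilon$. Outside this interval, the quotient in (2.3) is bounded above uniformly as $\varepsilon\to0$. Inside it, the quotient is at most
$$\theta\sup_{u>0}\frac u{(u+\varepsilon)^q}=\frac\theta q(p\varepsilon)^{1-q}.$$
For small $\varepsilon$, the left-hand side of (2.4) at $r=2$ is therefore at least $1-2p\varepsilon+2\theta^{1-p}p\varepsilon>1$.

(c) The quotient in (2.1) is at most $1$ for $\tau\le1$ by (2.8), exceeds $1$ at $\tau=2$, and tends to $1$ at infinity. It attains its maximum at a point $\tau_0>1$, which is a zero of
$$\psi(\tau)=(q-1)\tau-1-(\tau-1)^{q-1}.$$
This function is convex and $\psi(1)<0$, so the zero is unique. As $q\to2$, the quotient $\psi(\tau)/(2-q)$ tends to $(\tau-1)\log(\tau-1)-\tau$, which is negative at $4$ and positive at $5$. Hence $\tau_0\in(4,5)$ for $q$ near $2$, and $K_q\to1$, $\sigma_q\to2$.

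Put
$$t_0=\frac{\tau_0}{\sigma_q},\qquad k=\frac{(q-1)t_0}{qt_0^{q-1}-1}.$$
For $q$ near $2$, we have $t_0\in[3/2,3]$, and $k$ stays in a compact subinterval of $(1/2,1)$.

On $(1,\infty)$, the derivative of $h(t)=(t^q-t)/(t-k)^q$ has the sign of the convex function $(q-1)t+k-qkt^{q-1}$. That function vanishes at $t_0$, and for $q$ near $2$ its derivative there is negative. Thus $t_0$ is the only local maximum of $h$ on $(1,\infty)$.

As $q\to2$, $\Phi(s,1+ks)$ approaches $(1+ks)((1-k)s-1)$ uniformly on bounded sets. The minimizer of this quadratic is $(2k-1)/(2k(1-k))$, which is positive and bounded away from zero. The minimizers $s$ of $\Phi(s,1+ks)$ are uniformly bounded, so they are positive for $q$ near $2$.

For such an $s$, the point $t=k+1/s$ attains the supremum in (2.3). This supremum is positive, so $t>1$, and hence $t=t_0$. By the choice of $\tau_0$,
$$\frac{|1-\sigma_qt_0|^q-1}{\sigma_q}=q(t_0^q-t_0)=qm(k)(t_0-k)^q.$$
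The quotient $(|1-rt_0|^q-1)/r$ is strictly increasing in $r$. Thus (2.5) fails at $(1,t_0)$ for every $r>\sigma_q$. □

Lebesgue spaces with exponent $\nu>2$ are $2$-uniformly smooth with $K_2=\nu-1$ [15], so (1.3) reads $r\le2\alpha/(\nu-1)$. For periodic sequences, this bound cannot be improved over that class of spaces.

**Theorem 3.4.** *Let $2<\nu<\infty$ and $q=2$. The conclusion of Theorem 3.2 holds in $E=\ell_\nu^2$ for every $r>2\alpha/(\nu-1)$.*

*Proof.* Let $z=2^{-1/\nu}(1,1)$ and $w=2^{-1/\nu}(1,-1)$. Define a linear operator by $L_0z=w$ and $L_0w=-(\nu-1)z+\Lambda w$. Put $g_\pm=|1\pm t|^{\nu-2}(1\pm t)$. For $x=z+tw$, the number $\langle L_0x,\mathfrak Jx\rangle$ is a positive multiple of
$$\Lambda t(g_+-g_-)+\big[(g_+-g_-)-(\nu-1)t(g_++g_-)\big].$$
The coefficient of $\Lambda$ is at least $c(t^2+|t|^\nu)$ for some $c>0$, and the bracket is $O(t^2+|t|^\nu)$ on $\mathbb R$. Also $\langle L_0w,\mathfrak Jw\rangle=\Lambda$. Fix $\Lambda$ so large that $\langle L_0x,\mathfrak Jx\rangle$ is positive on the unit sphere except at $\pm z$, where it vanishes.

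Choose $1<\theta<r(\nu-1)/2$ and put $L=hL_0+\theta h^2I$. Uniformly for unit vectors $x$,
$$\langle Lx,\mathfrak Jx\rangle-\|Lx\|^2=h\langle L_0x,\mathfrak Jx\rangle+h^2(\theta-\|L_0x\|^2)+O(h^3).$$
Near $\pm z$ the coefficient of $h^2$ is bounded below by a positive number, and elsewhere the first term dominates. Thus $L$ is $1$-inverse strongly accretive for small $h>0$. On the other hand,
$$\|z-rLz\|^2=1+r\big((\nu-1)r-2\theta\big)h^2+O(h^4)>1.$$
Since $z-rLz\to z$ as $h\to0$, Lemma 2.9 applies, and we conclude as in Theorem 3.2. □

To illustrate the size of the improvement, take $u=2^{p-1}$ in the definition of $m_0$ and $\tau=1+u$ in (2.1). Together with (3.5), this gives the following bounds. In each row, the best constant for a single operator is at most $2$.

| Space | Constant of [11] | Constant of Theorem 3.1 |
|---|---|---|
| $L^{3/2}$ | $\sigma_q<1.34$ | $\rho_q\ge1.70$ |
| $L^{4/3}$ | $\sigma_q<0.80$ | $\rho_q\ge1.88$ |
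| $L^{5/4}$ | $\sigma_q<0.47$ | $\rho_q\ge1.95$ |
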